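\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\doo}{do}
\DeclareMathOperator{\spann}{span}
\newcommand{\aff}[3]{#1\vDash #2\mid\doo(#3)}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\sA}{\mathscr{A}}

\title{Ordering Interventions before Observations:\\
A Short Proof of the Grothus--Vilasini Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Forbidding superluminal signalling restricts where the variables of a causal
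model can be located. Grothus and Vilasini proved the following restriction for
a set of affects relations that is compatible with a space-time embedding. If a
relation $\aff{X}{Y}{Z}$ of the set is irreducible in $X$ and $Z$, then the
joint future of $Y$ lies in the future of every variable of $X$ and $Z$,
provided that either the embedding is non-degenerate and conical, or no relation
of the set is clustered in its third argument. First, we prove both cases in a
few lines, directly from the definitions. Second, we give a short proof that
Minkowski space-time with at least two spatial dimensions is conical. Finally,
we examine the hypotheses. A non-degenerate embedding guarantees the conclusion
for all compatible sets of relations only if it is conical. However, when the
compatible set consists of all affects relations of a causal model, the
conclusion holds for any embedding into any partially ordered space-time, with
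or without clustering.
\end{abstract}

\tableofcontents

\section{Introduction}

Two kinds of causal order enter the description of an experiment. One is found
by manipulating some variables and watching the statistics of others
\cite{Pearl}. The other is supplied by the light cones of space-time. The
affects framework of Vilasini and Colbeck \cite{VC} defines the two separately.
It then links them by a requirement called \emph{compatibility}, which expresses
that no signal travels faster than light.

For a signal between two single variables, compatibility places the receiver in
the future of the sender. Matters are less clear for a higher-order affects
relation $\aff{X}{Y}{Z}$, where a signal from a set $X$ becomes visible in a set
$Y$ given interventions on a set $Z$. The compatibility condition for this
relation concerns the region where $Y$ and $Z$ are both available. Must the
region where $Y$ alone is available already lie in the future of $X$ and $Z$?

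The main theorem of Grothus and Vilasini \cite{GV} says that it must, for
relations irreducible in $X$ and $Z$, under either of two hypotheses. The first
is geometric: the embedding is non-degenerate and \emph{conical}
\cite[Theorems~6.3 and~G.10]{GV}. The second is informational: no relation is
\emph{clustered} in its third argument \cite[Theorem~6.4]{GV}. Since each
variable of $X$ and $Z$ is also a cause of $Y$, the two kinds of order then
correspond. Conicality has since been established for a large class of
Lorentzian manifolds by Ling and Paganini \cite{LP}, and has been used to
exclude operationally detectable causal loops \cite{GVloops}.

The published proof of the conical case introduces an auxiliary property of
indexed families of sets, called location symmetry. It shows this property to be
equivalent to conicality, and applies it twice with the help of four further
lemmas \cite[Appendix~G]{GV}. The more recent treatment in
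\cite[Lemmas~A.6 and~A.7]{GVloops} isolates the order-theoretic statement that
is needed, but derives it through location symmetry as well. The published proof
of the second case uses lemmas that compare different kinds of clustering,
followed by recursions over $X$ and over $Z$. We know of no shorter proof in the
literature.

In this work we prove both cases, in full generality, without these tools. The
idea for the conical case is that an intervened variable can be deleted without
changing the joint future of $X$, $Y$ and $Z$. It is therefore not one of the
points that span this future, and so all spanning points belong to $Y$.

\section{Summary of contributions}

Write $F(A)$ for the intersection of the future light cones of the variables in
a set $A$. We consider a set $\sA$ of affects relations compatible with an
embedding, and a relation $\aff{X}{Y}{Z}$ in $\sA$ that is irreducible in $X$
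and $Z$. The statement of interest is
\begin{equation}\label{eq:main}
  F(Y)\subseteq F(X)\cap F(Z).
\end{equation}

\noindent\textbf{I. A short proof of the correspondence.}
Theorem~\ref{thm:main} gives \eqref{eq:main} under either hypothesis of
\cite{GV}, and Corollary~\ref{cor:cond} covers conditional relations. The proof
of the theorem uses only the definitions and Lemma~\ref{lem:witness}, which
specializes irreducibility to single variables. The first step, that each
intervened variable can be deleted individually, is already in the proof sketch
of \cite[Theorem~6.3]{GV}. The observation that a deletable point is not a
spanning point also occurs, for another purpose, in the proof of
\cite[Lemma~A.4]{GVloops}. Our contribution is to notice that these two facts
finish the proof.

\medskip
\noindent\textbf{II. Conicality as an anti-exchange property.}
Conicality is equivalent to the anti-exchange axiom from the theory of convex
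geometries \cite{EJ} (Lemma~\ref{lem:ae}). This gives a short proof that
Minkowski space-time with $d\geq2$ spatial dimensions is conical
(Lemma~\ref{lem:mink}), so the physical case of the theorem is self-contained
too. It also shows that every non-degenerate embedding that is not conical
admits a compatible set of relations violating \eqref{eq:main}
(Proposition~\ref{prop:sharp}).

\medskip
\noindent\textbf{III. The correspondence for causal models.}
If $\sA$ consists of \emph{all} affects relations of a causal model, then
\eqref{eq:main} follows without conicality, non-degeneracy or any restriction on
clustering (Theorem~\ref{thm:model}). To our knowledge this is new. It does not
replace Theorem~\ref{thm:main}, which applies to arbitrary sets of relations.

\section{Review of the affects framework}\label{sec:review}

The definitions in this section are those of \cite{VC,GV}. Throughout, $S$ is a
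finite set of observed random variables. Juxtaposition denotes union, and we
identify an element with the set containing it. Thus $XZ\setminus e$ means
$(X\cup Z)\setminus\{e\}$.

\subsection{Interventions and affects relations}

A causal model consists of a directed graph, possibly with cycles and unobserved
nodes, together with distributions for the observed nodes $S$ under
interventions. We need just one feature of it. For disjoint $I,Y\subseteq S$ and
each value $i$ of $I$, the model provides the distribution
$P_{\doo(I)}(Y\mid I=i)$ of $Y$ when $I$ is set to $i$. The case $I=\emptyset$
is passive observation.

\begin{definition}[Affects relations]\label{def:affects}
An (unconditional) \emph{affects relation} is an expression $\aff{X}{Y}{Z}$,
where $X,Y,Z\subseteq S$ are pairwise disjoint and $X,Y\neq\emptyset$. It is a
relation \emph{of a causal model} if, for some values $x$ and $z$,
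\[
  P_{\doo(XZ)}(Y\mid X=x,Z=z)\neq P_{\doo(Z)}(Y\mid Z=z).
\]
\end{definition}

\subsection{Irreducibility and clustering}

The next notions refer to a given set $\sA$ of affects relations, and we say
that a relation \emph{holds} if it belongs to $\sA$. When $\sA$ is said to arise
from a causal model, the convention of \cite{GV} is that it contains all
relations of that model. In general, $\sA$ need not come from a model.

\begin{definition}[Irreducibility and clustering]\label{def:irred}
A relation $\aff{X}{Y}{Z}$ in $\sA$ is
\begin{itemize}
\item \emph{irreducible in the first argument} (Irred$_1$) if
  $\aff{s}{Y}{XZ\setminus s}$ holds for every non-empty $s\subsetneq X$;
\item \emph{irreducible in the third argument} (Irred$_3$) if, for every
  non-empty $s\subseteq Z$, at least one of $\aff{s}{Y}{XZ\setminus s}$ and
  $\aff{s}{Y}{Z\setminus s}$ holds;
\item \emph{clustered in the third argument} (Clus$_3$) if $Z\neq\emptyset$ and
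  $\aff{X}{Y}{Z'}$ holds for no $Z'\subsetneq Z$.
\end{itemize}
\end{definition}

A relation in $\sA$ whose first argument is a single variable is vacuously
Irred$_1$.

\begin{lemma}[Witnesses]\label{lem:witness}
Let $\aff{X}{Y}{Z}$ in $\sA$ be Irred$_1$ and Irred$_3$. Then each $e\in XZ$ has
a \emph{witness}, that is, a relation $\aff{e}{Y}{D}$ in $\sA$ with
$D\subseteq XZ\setminus e$.
\end{lemma}

\begin{proof}
If $X=\{e\}$, use the relation itself. Otherwise take $s=\{e\}$ in
Definition~\ref{def:irred}.
\end{proof}

In a causal model, a witness implies a directed path from $e$ to an element of
$Y$ \cite[Lemma~3.5]{GV}. This is how \cite{GV} obtain the causal inference side
of their correspondence. We will not need it for the space-time side.

\section{Space-time as a partial order}

A space-time is a partially ordered set $(\TT,\preceq)$. The \emph{joint future}
of a finite set $L\subseteq\TT$ is
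\[
  f(L):=\{a\in\TT: p\preceq a\text{ for all }p\in L\}.
\]
In particular $f(\emptyset)=\TT$ and $f(LM)=f(L)\cap f(M)$, so $f$ reverses
inclusions.

\subsection{Conicality}

\begin{definition}[Span and conicality \cite{GV}]\label{def:conical}
A \emph{basis} of a finite set $L\subseteq\TT$ is an inclusion-minimal
$B\subseteq L$ with $f(B)=f(L)$. The union of all bases of $L$ is denoted by
$\spann(L)$. A subset $\UU\subseteq\TT$, for instance $\TT$ itself, is
\emph{conical} if
\[
  f(L)=f(M)\quad\Longrightarrow\quad\spann(L)=\spann(M)
\]
for all finite $L,M\subseteq\UU$. Futures are always taken in $\TT$.
\end{definition}

Every finite $L$ has a basis, and $\spann(L)\subseteq L$. The two lemmas below
serve to recognize conical space-times. The proof of Theorem~\ref{thm:main} uses
neither of them.

\begin{lemma}[Anti-exchange]\label{lem:ae}
A subset $\UU\subseteq\TT$ is conical if and only if, for all finite
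$A\subseteq\UU$ and all $p,q\in\UU$,
\begin{equation}\label{eq:ae}
  f(Ap)=f(Aq)\neq f(A)\quad\Longrightarrow\quad p=q.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:poset}.
\end{proof}

Condition \eqref{eq:ae} is the anti-exchange axiom for the closure operator
$A\mapsto\{p\in\UU:f(A)\subseteq f(p)\}$. The lemma is a form of the classical
equivalence between this axiom and uniqueness of bases \cite{EJ}. The same
condition is displayed in \cite[Section~5.2]{GV} as a simple instance of
location symmetry.

Minkowski space-time with $d$ spatial dimensions is
$\mathbb{R}\times\mathbb{R}^d$, where $(t,x)\preceq(t',x')$ means
$t'-t\geq|x'-x|$. For $d=1$ it violates \eqref{eq:ae}, as one sees from
$A=\{(0,1)\}$, $p=(0,-1)$ and $q=(1,0)$.

\begin{lemma}[{\cite[Lemma~5.4]{GV}}]\label{lem:mink}
Minkowski space-time with $d\geq2$ spatial dimensions is conical.
\end{lemma}

\begin{proof}
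See Appendix~\ref{app:poset}.
\end{proof}

Like the proofs in \cite{GV} and \cite[Proposition~3.1]{LP}, ours rests on the
fact that an open piece of a light cone determines its vertex. By \eqref{eq:ae}
we only have to compare two cones, so the boundary of a joint future need not be
decomposed into pieces.

\subsection{Embeddings}

\begin{definition}[Embedding \cite{VC,GV}]
An \emph{embedding} is a map $O:S\to\TT$. It is \emph{non-degenerate} if it is
injective, and \emph{conical} if $O(S)$ is conical. For $A\subseteq S$ we put
$F(A):=f(O(A))$.
\end{definition}

The region $F(A)$, written $\bar{\mathcal{F}}_s(\mathcal{A})$ in \cite{GV}, is
where all variables of $A$ are available together. Every embedding into a
conical space-time is conical.

\section{Compatibility of affects relations with space-time}

\subsection{The compatibility condition}

\begin{definition}[Compatibility \cite{VC,GV}]\label{def:compat}
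A set $\sA$ of affects relations is \emph{compatible} with an embedding if
$F(YZ)\subseteq F(X)$ for every Irred$_1$ relation $\aff{X}{Y}{Z}$ in $\sA$.
\end{definition}

In words, the data needed to read a signal can be assembled only in the future
of the interventions that send it.

\subsection{A short proof of the correspondence}

Case (a) of the following theorem is \cite[Theorem~G.10]{GV}, which contains
\cite[Theorem~6.3]{GV}. Case (b) contains \cite[Theorem~6.4]{GV}.

\begin{theorem}[Grothus--Vilasini]\label{thm:main}
Let $\sA$ be a set of unconditional affects relations that is compatible with an
embedding into a space-time $\TT$. Assume that
\begin{enumerate}
\item[(a)] the embedding is non-degenerate and conical, or
\item[(b)] no relation in $\sA$ is Clus$_3$.
\end{enumerate}
Then every relation $\aff{X}{Y}{Z}$ in $\sA$ that is Irred$_1$ and Irred$_3$
satisfies $F(Y)\subseteq F(X)\cap F(Z)$.
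\end{theorem}

\begin{proof}
Each $e\in XZ$ has a witness $\aff{e}{Y}{D}$ with $D\subseteq XZ\setminus e$.
Any witness is Irred$_1$, so compatibility gives
\begin{equation}\label{eq:witness}
  F(YD)\subseteq F(e).
\end{equation}

(a) By non-degeneracy we may identify variables with their locations. Put
$L:=XYZ$. For $e\in XZ$ we have $YD\subseteq L\setminus e$, so
\eqref{eq:witness} gives $f(L\setminus e)=f(L)$. By conicality,
\[
  \spann(L)=\spann(L\setminus e)\not\ni e.
\]
Hence any basis $B$ of $L$ lies in $Y$, and
$f(Y)\subseteq f(B)=f(L)\subseteq f(X)\cap f(Z)$.

(b) For each $e\in XZ$, choose a witness with $D$ inclusion-minimal. It is not
Clus$_3$, so $D=\emptyset$, and \eqref{eq:witness} reads $F(Y)\subseteq F(e)$.
\end{proof}

By Lemma~\ref{lem:mink}, case (a) covers every non-degenerate embedding into
Minkowski space-time with $d\geq2$.\footnote{Ling and Paganini \cite{LP} prove
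conicality for causally simple, future cohesive space-times of dimension at
least three. Their convention differs slightly: bases are non-empty, and
$\spann(L)=\emptyset$ when $f(L)=\emptyset$. With that convention the proof of
(a) applies unchanged whenever $F(XYZ)\neq\emptyset$.}
For arbitrary sets of relations, conicality is exactly the condition that a
non-degenerate embedding has to satisfy.

\begin{proposition}\label{prop:sharp}
For every non-degenerate embedding that is not conical, there is a compatible
set of two affects relations, both Irred$_1$ and Irred$_3$, which violate
\eqref{eq:main}.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:compat}.
\end{proof}

\subsection{The correspondence for causal models}

In a causal model, the absence of an affects relation is an equality between
distributions, and equalities can be chained. This can take the place of both
hypotheses of Theorem~\ref{thm:main}.

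\begin{theorem}\label{thm:model}
Let $\sA$ be the set of all unconditional affects relations of a causal model,
and suppose that it is compatible with an embedding, possibly degenerate, into
any space-time $\TT$. If $e\in S$ and $\aff{e}{Y}{D}$ holds, then
$F(Y)\subseteq F(e)$. Consequently, every relation $\aff{X}{Y}{Z}$ in $\sA$ that
is Irred$_1$ and Irred$_3$ satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
Fix $Y$. For $I\subseteq S\setminus Y$, let $P_I$ be the function that sends an
assignment $v$ of values to $S\setminus Y$ to the distribution
$P_{\doo(I)}(Y\mid I=v_I)$, where $v_I$ is the restriction of $v$. By
Definition~\ref{def:affects}, a relation $\aff{U}{Y}{V}$ holds exactly when
$P_{UV}\neq P_V$.

Let $a\in F(Y)$, and let $K:=\{u\in S:a\in F(u)\}$ be the set of variables in
the past of $a$. We claim that
\begin{equation}\label{eq:past}
  P_I=P_{I\cap K}\qquad\text{for all }I\subseteq S\setminus Y.
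\end{equation}
If not, take an inclusion-minimal counterexample $I$, and split it into
$U:=I\setminus K$ and $V:=I\cap K$. Then $U\neq\emptyset$ and $\aff{U}{Y}{V}$
holds. For non-empty $s\subsetneq U$, minimality gives
$P_{I\setminus s}=P_V\neq P_I$, so this relation is Irred$_1$. Compatibility
yields $a\in F(YV)\subseteq F(U)$. Thus $U\subseteq K$, a contradiction.

If $\aff{e}{Y}{D}$ holds, then $e\in K$, since otherwise \eqref{eq:past} would
give $P_{De}=P_{D\cap K}=P_D$. So $a\in F(e)$, as required. The last assertion
follows from Lemma~\ref{lem:witness}.
\end{proof}

The step that makes a minimal relation irreducible is the idea behind
\cite[Lemma~IV.6]{VC} and \cite[Theorem~4.11]{GV}. Equation~\eqref{eq:past} says
that an observer who collects $Y$ at $a$ is insensitive to interventions outside
the past of $a$. Related no-signalling conditions, in terms of where outputs can
be collected, appear in \cite{GPR,EMHRH}.

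\begin{remark}
Example~11 of \cite{GV} gives a set of relations that is compatible with an
embedding into $1+1$-dimensional Minkowski space-time and violates
\eqref{eq:main}. Whether that set is realized by a causal model is left open
there. The set contains $\aff{X}{Y}{Z_1Z_2}$ for single variables with
$O(Y)\prec O(X)$. By Theorem~\ref{thm:model}, no causal model with this relation
is compatible with that embedding. The example is therefore valid for sets of
relations, but it cannot be completed to a compatible causal model.
\end{remark}

\subsection{Including conditional affects relations}

A \emph{conditional} affects relation $\aff{X}{Y}{Z},W$ has a fourth argument
$W\subseteq S$, possibly empty and disjoint from the other three. It is a
relation of a causal model if the inequality in Definition~\ref{def:affects}
holds after conditioning both sides on some value of $W$. Irred$_1$, Irred$_3$
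and Clus$_3$ are defined by appending the same $W$ to every relation in
Definition~\ref{def:irred}. Compatibility requires $F(YZW)\subseteq F(X)$ for
Irred$_1$ relations \cite[Appendix~E]{GV}.

\begin{corollary}\label{cor:cond}
Let $\sA$ be a set of conditional affects relations that is compatible with an
embedding. Assume (a) or (b) of Theorem~\ref{thm:main}, or assume that $\sA$ is
the set of all conditional affects relations of a causal model. Then every
relation $\aff{X}{Y}{Z},W$ in $\sA$ that is Irred$_1$ and Irred$_3$ satisfies
\[
  F(Y)\cap F(W)\subseteq F(X)\cap F(Z).
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:compat}.
\end{proof}

The contrapositives of the first two cases give \cite[Corollary~6.5]{GV}, which
concerns compatible embeddings.

\section{Conclusions}

Both cases of the Grothus--Vilasini theorem follow from the witnesses of the
intervened variables. For a non-degenerate conical embedding, a witness excludes
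its variable from the span. When no relation is clustered in the third argument,
a minimal witness involves no further interventions.

The role of geometry depends on how much is known about the signalling. For
arbitrary sets of relations and non-degenerate embeddings, conicality is
necessary and sufficient for compatibility to guarantee \eqref{eq:main}. For the
complete set of relations of a causal model, compatibility suffices by itself.
This does not make conicality dispensable in the exclusion of causal loops
\cite{GVloops}. The inclusion \eqref{eq:main} need not be strict, and the
affects framework does admit a compatible loop in $1+1$ dimensions
\cite{VCletter}.

\subsection{Open questions}

Theorem~\ref{thm:model} shows that some compatible sets of relations have no
compatible completion to a causal model. Which sets do have one? This is close
to the completeness questions raised in \cite[Section~7.1]{GV}. It would also be
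useful to have a quantitative version of \eqref{eq:past} for experiments that
bound superluminal signalling only up to a statistical error.

\begin{thebibliography}{9}

\bibitem{Pearl}
J.~Pearl, \emph{Causality: Models, Reasoning, and Inference}, 2nd ed.,
Cambridge University Press (2009).

\bibitem{VC}
V.~Vilasini and R.~Colbeck, General framework for cyclic and fine-tuned causal
models and their compatibility with space-time, \emph{Phys.\ Rev.\ A}
\textbf{106}, 032204 (2022), arXiv:2109.12128.

\bibitem{GV}
M.~Grothus and V.~Vilasini, Characterizing signalling: connections between
causal inference and space-time geometry, \emph{Class.\ Quantum Grav.}
\textbf{43}, 105008 (2026), arXiv:2403.00916. Numbering follows the arXiv
version.

\bibitem{LP}
E.~Ling and C.~F.~Paganini, On the conicality of spacetimes,
arXiv:2606.04643 (2026).

\bibitem{GVloops}
M.~Grothus and V.~Vilasini, Impossibility of superluminal signalling rules out
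causal loops in conical spacetimes, arXiv:2606.20476 (2026).

\bibitem{EJ}
P.~H.~Edelman and R.~E.~Jamison, The theory of convex geometries,
\emph{Geom.\ Dedicata} \textbf{19}, 247--270 (1985).

\bibitem{GPR}
J.~Grunhaus, S.~Popescu and D.~Rohrlich, Jamming nonlocal quantum correlations,
\emph{Phys.\ Rev.\ A} \textbf{53}, 3781 (1996).

\bibitem{EMHRH}
M.~Eckstein, T.~Miller, R.~Horodecki, R.~Ramanathan and P.~Horodecki, The
operational no-signalling constraints and their implications,
arXiv:2512.23702 (2025).

\bibitem{VCletter}
V.~Vilasini and R.~Colbeck, Impossibility of superluminal signaling in Minkowski
spacetime does not rule out causal loops, \emph{Phys.\ Rev.\ Lett.}
\textbf{129}, 110401 (2022), arXiv:2206.12887.

\end{thebibliography}

\appendix
\section{Proofs of the remaining results}

\subsection{Proofs for Section 4}\label{app:poset}

\begin{proof}[Proof of Lemma~\ref{lem:ae}]
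Let $\UU$ be conical and $f(Ap)=f(Aq)\neq f(A)$. Then $p\notin A$, and no basis
of $Ap$ lies in $A$. Hence $p\in\spann(Ap)=\spann(Aq)\subseteq Aq$, and so
$p=q$.

Conversely, assume \eqref{eq:ae}, and let $L,M\subseteq\UU$ be finite with
$f(L)=f(M)=:C$. Let $B$ be a basis of $L$ and let $p\in B$. Every subset of $BM$
has a joint future containing $C$. Since $f(B\setminus p)\neq C$, there is an
inclusion-maximal set $A$ with
\[
  B\setminus p\subseteq A\subseteq BM\qquad\text{and}\qquad f(A)\neq C.
\]
As $f(M)=C$, we can pick $q\in M\setminus A$. Maximality gives $f(Aq)=C$, and
$B\subseteq Ap$ gives $f(Ap)=C$. By \eqref{eq:ae}, $p=q\in M$. Thus
$B\subseteq M$, so $B$ is also a basis of $M$. This shows
$\spann(L)\subseteq\spann(M)$, and the reverse inclusion follows by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mink}]
We verify \eqref{eq:ae}. For $p=(t_p,x_p)$, let $h_p(x):=t_p+|x-x_p|$ be the
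time at which light from $p$ reaches $x$. For finite $A$, put
$h_A:=\max_{r\in A}h_r$, with $h_\emptyset:=-\infty$. Then
$f(A)=\{(t,x):t\geq h_A(x)\}$.

Suppose that $f(Ap)=f(Aq)\neq f(A)$. Then the open set
$\Omega:=\{x:h_p(x)>h_A(x)\}$ is non-empty, and
$\max(h_A,h_p)=\max(h_A,h_q)$ forces $h_p=h_q$ on $\Omega$. Let $\ell$ be a line
containing $x_p$ and $x_q$. Since $d\geq2$, there is an
$x\in\Omega\setminus\ell$. Equating gradients at $x$ gives
\[
  \frac{x-x_p}{|x-x_p|}=\frac{x-x_q}{|x-x_q|}.
\]
So $x_p$ and $x_q$ lie on a common line through $x$, which meets $\ell$ at most
once. Hence $x_p=x_q$, and then $h_p(x)=h_q(x)$ gives $t_p=t_q$.
\end{proof}

\subsection{Proofs for Section 5}\label{app:compat}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Identify variables with their locations. By Lemma~\ref{lem:ae}, there are
$A\subseteq S$ and distinct $p,q\in S$ with $f(Ap)=f(Aq)\neq f(A)$. In
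particular $p,q\notin A$. Also $A\neq\emptyset$, because distinct points of a
partial order have distinct futures. Let $\sA$ consist of
\[
  \aff{p}{A}{q}\qquad\text{and}\qquad\aff{q}{A}{p}.
\]
Both relations are Irred$_1$, and each makes the other Irred$_3$. They are
compatible with the embedding, since $f(Aq)=f(Ap)\subseteq f(p)\cap f(q)$.
However, $f(A)\not\subseteq f(p)\cap f(q)$, since $f(Ap)\neq f(A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Assume (a) or (b), and fix $Y$ and $W$. Let $\mathscr{B}$ be the set of
unconditional relations $\aff{U}{YW}{V}$ for which $\aff{U}{Y}{V},W$ belongs to
$\sA$. By definition, a relation in $\mathscr{B}$ is Irred$_1$, Irred$_3$ or
Clus$_3$ exactly when its counterpart in $\sA$ is, and the two have the same
compatibility condition. Theorem~\ref{thm:main} applied to $\mathscr{B}$ gives
the claim.

Now let $\sA$ consist of all conditional relations of a causal model. As in
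Lemma~\ref{lem:witness}, each $e\in XZ$ has a witness $\aff{e}{Y}{D},W$. Equal
joint distributions of $YW$ have equal conditional distributions, so
$\aff{e}{YW}{D}$ holds as well (this is also \cite[Lemma~IV.8]{VC}). The
unconditional relations of the model are those with empty fourth argument, and
they form a compatible set. Theorem~\ref{thm:model} therefore gives
$F(YW)\subseteq F(e)$ for every $e\in XZ$.
\end{proof}

\end{document}
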